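# Polynomial-Size Linear Formulations for the Integer Hull of a Nonconvex Quadratic Inequality over a Polytope in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex hull of the mixed-integer points of a rational polytope that satisfy one rational quadratic inequality of arbitrary signature. Suppose that the total number of variables is fixed, and that the inequality becomes linear once the integer variables are fixed. We show that an exact linear extended formulation of this convex hull can be constructed in polynomial time, although the hull may have exponentially many vertices and facets. In fixed dimension, the result covers every pure-integer quadratic inequality, as well as the mixed-integer bilinear covering constraint, over any rational polytope. For the pure-integer bilinear covering set without side constraints, it yields a polynomial-size formulation in every dimension. The proof combines a flatness property of nonconvex quadratic sets with linear programs that evaluate Boolean circuits with bounded error.

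**Keywords** Mixed-integer programming · global optimization · convex hull · extended formulation · bilinear covering set · flatness theorem

## 1 Introduction

We study the convex hull of the set

$$S(P)=\left\{(x,y)\in P\cap(\mathbb Z^e\times\mathbb R^{d-e}) : q(x,y)\le 0\right\},$$

where $P\subseteq\mathbb R^d$ is a rational polytope and $q$ is a rational polynomial of degree at most two. We do not assume convexity. Our only assumption on $q$ is that

$$q(x,\cdot)\text{ is an affine function for every }x. \tag{A}$$

Assumption (A) is vacuous when all variables are integer. It also holds for the bilinear covering constraint $\sum_i x_iy_i\ge r$ of the trim-loss problem.

Tawarmalani et al. [25] described the convex hull of the mixed-integer bilinear covering set over the nonnegative orthant, and Rahman and Mahajan [20] added bounds on the integer variables. In [21], Rahman and Mahajan asked how far the theory of convex integer sets can be used for this nonconvex set. They found that convexifying first and imposing integrality afterwards loses many facets. Their analysis treats $y$ as continuous and omits the other constraints of the trim-loss model, for which they ask for strong valid inequalities.

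Our main result, Theorem 3, is that **for fixed $d$ and under (A), an exact linear extended formulation of $conv(S(P))$ can be constructed in time polynomial in the encoding length of $P$ and $q$.** Convex integer sets do suffice for this purpose, provided that one convexifies locally, and does so again after each branching step.

For linear constraints in fixed dimension, Lenstra's algorithm [18] has a polyhedral counterpart, since the integer hull has polynomially many vertices [8]. For one quadratic constraint over a polytope, the continuous convex hull is second-order cone representable [23]. With integer variables, the known general results are algorithmic. Khachiyan and Porkolab [17] treated convex sets, and Del Pia and Weismantel [9] treated nonconvex quadratics in the plane. Integer quadratic programming in every fixed dimension was shown to be polynomial only recently, by Ari and Hildebrand [1] and independently by Wei (see the account in [26]). Theorem 3 is the polyhedral counterpart of that result. It implies the bounded case of the result and does not use it.

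An efficient algorithm does not by itself give a small formulation [22], although it gives a representation as a Minkowski difference of two polytopes with small formulations [27]. Nor can one list the vertices: the integer hull of $\{(x,y)\in\mathbb R^2_+:xy\ge r\}$ already has $\Theta(r^{1/3}\log r)$ of them [4]. The standard small formulations of low-dimensional polytopes with many vertices exploit reflection symmetries [5,6,7,15], which our integer hulls need not have. Lattice polygons in general have no small formulation [11].

None of our hypotheses can simply be dropped.

- Without boundedness, the hull can have infinitely many facets [25].
- Without (A), it can be a disc.
- In variable dimension, even knapsack polytopes need superpolynomial formulations (see [12]).
- With two quadratic inequalities, integer feasibility is NP-complete for $d=2$ [19], so a polynomial-time construction would imply P = NP.

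The proof has three parts. Section 3 covers the vertices of the hull by polynomially many convex sets, from which a valid inequality can cut only a cap of bounded lattice width. There may be exponentially many caps, each with its own branching direction. Section 4 shows that a linear program can compute such directions with an error proportional to the error in its input. Sections 5 and 6 use the curvature of the convex sets to absorb this error.

Throughout, $d$ is fixed, $q$ satisfies (A), and constants, including those in $O(\cdot)$, depend only on $d$. We write $\Gamma=\mathbb Z^e\times\mathbb R^{d-e}$, $|\beta|=\sum_i\beta_i$ and $\Sigma_k=\{\beta\in\mathbb R_+^{k+1}:|\beta|=1\}$. For $\pi\in\mathbb Z^e$ and $C\subseteq\mathbb R^d$, the width $wd(\pi,C)$ is the supremum minus the infimum of $\pi^Tx$ on $C$. The value of a univariate polynomial $T$ at $s$ is written $T[s]$, and its derivative is $T'$.

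## 2 Definitions and known results

**Definition 1 (Formulation)** A formulation of a polyhedron $Q$ is a rational system of linear inequalities, possibly with additional variables, whose solution set projects onto $Q$.

Given formulations of finitely many polytopes inside a known box, one can construct in polynomial time a formulation of their intersection, and one of the convex hull of their union [3]. Some of the polytopes may be empty. We also use the following two results.

**Proposition 1 (Flatness theorem, see [16])** *There is a constant $F_0$ with the following property. Let $A\subseteq\mathbb R^d$ be a rational affine subspace that meets $\Gamma$. Let $C\subseteq A$ be a nonempty bounded convex set that does not meet $\Gamma$. Then there is $\pi\in\mathbb Z^e$ such that $\pi^Tx$ is not constant on $A$ and $wd(\pi,C)\le F_0$.*

This is the usual statement, applied inside the projection of $A$ to the $x$ variables.

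**Proposition 2 ([17])** *Let a convex set be defined by a first-order formula over the reals, with a fixed number of free and quantified variables and with integer polynomials of bounded degree. In polynomial time one can find an integer point of the set or decide that there is none.*

We first work over simplices. Fix a binary encoding of lists of rational points that can be padded to any larger length. The *code* of a simplex is the encoding of its vertex list.

Let $\Delta$ be a $k$-simplex with vertices $p_0,\dots,p_k$. For nonzero $\beta\in\mathbb R^{k+1}_+$ and an affine function $\phi$, put

$$\Delta(\beta)=\frac{\sum_i\beta_ip_i}{|\beta|},\qquad \hat q(\beta)=|\beta|^2q(\Delta(\beta)),\qquad \hat\phi(\beta)=\sum_i\beta_i\phi(p_i),\qquad \|\phi\|_\Delta=\max_i|\phi(p_i)|.$$

Thus $\hat q$ is a quadratic form, and $\hat\phi(\beta)=|\beta|\,\phi(\Delta(\beta))$ is linear.

Suppose that $q$ and the code of $\Delta$ have length at most $L$. By (A), the points of $S(\Delta)$ with a given $x$ form a polytope, described by a system with $O(L)$ bits. Hence $conv(S(\Delta))$ is a polytope. Moreover, there is an integer $R=2^{O(L)}$, depending only on $L$ and $d$, such that the barycentric vector of each of its vertices has a common denominator at most $R$.

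## 3 Convex pieces of a nonconvex quadratic set

Let $\Delta$ and $L$ be as above. For a small rational constant $0<\eta\le1/30$, chosen in the proof of Proposition 3, let

$$U=[1-\eta,1+\eta]^{k+1},\qquad U^*=[1-13\eta,1+13\eta]^{k+1}.$$

**Definition 2 (Chart)** A chart of $\Delta$ is a rational square matrix $B$ of order $k+1$, together with rational vectors $a,c\ge0$, such that

1. $B\xi\ge0$ and $1/2\le|B\xi|\le2$ for all $\xi\in U^*$;
2. $a$ and $c$ have disjoint supports, $|a|\le1=|c|$, and $\hat q(B\xi)$ is a nonnegative multiple of the form $\sum_ia_i\xi_i^2-\sum_ic_i\xi_i^2$.

By the first condition, the entries of $B$ are $O(1)$. The projective map $\Psi(\xi)=\Delta(B\xi)$ sends convex subsets of $U^*$ to convex subsets of $\Delta$. Define

$$\ell(\xi)=\sum_ic_i\xi_i,\qquad \rho(\xi)=\Big(\sum_ic_i(\xi_i-\ell(\xi))^2\Big)^{1/2},\qquad \varepsilon=2\max_{\xi\in U}\rho(\xi)^2.$$

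Then $\rho$ is a seminorm, $\sum_ic_i\xi_i^2=\ell^2+\rho^2$, and $\varepsilon$ is a rational number at most $8\eta^2$. The *convex piece* of the chart is

$$K=\Big\{\xi\in U:\ \sum_ia_i\frac{\xi_i^2}{\ell(\xi)}\le\ell(\xi)+\varepsilon\Big\}.$$

It is compact and convex, and it contains the all-ones vector $\mathbf 1$.

The next proof uses cells on which certain linear functions are nearly constant in relative terms. Such cells are used in [8], and parallelepiped covers are a main tool of [1].

**Proposition 3** *In time polynomial in $L$ one can compute a list of charts with the following property. The barycentric vector of every vertex of $conv(S(\Delta))$ equals $B\xi$ for some listed chart and some $\xi$ in its convex piece.*

*Proof* Let $\beta$ be such a vector. Write $\beta=D_1\zeta$, where $\zeta\in[1,2)^{k+1}$ and $D_1$ is diagonal, with entries that are zero or powers of two. When $\beta_i=0$ we take $\zeta_i=1$.

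Proposition 6 in the Appendix computes from $D_1$ a matrix $G$ such that $G$ and $G^{-1}$ have entries $O(1)$ and

$$\hat q(D_1Gz)=\sum_i\gamma_iz_i^2$$

for some rational numbers $\gamma_i$. The vector $z=G^{-1}\zeta$ has norm $O(1)$, and each of its nonzero entries has absolute value at least $2^{-O(L)}$.

Round each nonzero $z_i$ to the next number of the form $\pm(1+\eta)^j$, $j\in\mathbb Z$. Round towards zero if $\gamma_i\ge0$, and away from zero otherwise. Let $D_2$ be the diagonal matrix of the rounded values, with zero where $z_i=0$. Put $B=D_1GD_2$. Then $\beta=B\xi$ for some $\xi\in U$.

For $\xi'\in U^*$ we have $\|GD_2\xi'-\zeta\|_\infty=O(\eta)$. We choose $\eta$ so that this is at most $1/2$. Then $\beta/2\le B\xi'\le3\beta/2$, which gives the first condition of Definition 2.

The form $\hat q(B\,\cdot)$ is diagonal, and the direction of rounding gives $\hat q(B\mathbf 1)\le\hat q(\beta)\le0$. If this form is nonzero, it therefore has a negative coefficient, and normalizing gives $a$ and $c$ as required. If it is zero, take $a=0$ and let $c$ be a coordinate unit vector. In both cases

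$$\sum_ia_i\xi_i^2\le\ell(\xi)^2+\rho(\xi)^2\le\ell(\xi)^2+\varepsilon/2\le\ell(\xi)(\ell(\xi)+\varepsilon),$$

so $\xi\in K$.

There are $O(L)^{2k+2}$ possible pairs $(D_1,D_2)$. We try all of them and keep those that give charts. □

**Lemma 1** *Let $C\subseteq U^*$ be convex, and let $C_t$ be obtained by shrinking $C$ by a factor $t\in(0,1]$ towards one of its points. Then $wd(\pi,\Psi(C))\le(4/t)\,wd(\pi,\Psi(C_t))$ for every $\pi$.*

*Proof* Let $\xi^0$ be the centre of the shrinking. For $\xi\in C$ and $\xi^t=(1-t)\xi^0+t\xi$, we have

$$\Psi(\xi^t)=(1-t')\Psi(\xi^0)+t'\Psi(\xi),\qquad t'=t\,\frac{|B\xi|}{|B\xi^t|}\ge \frac t4.$$

So the convex set $\Psi(C_t)$ contains $\Psi(C)$ shrunk by $t/4$ towards $\Psi(\xi^0)$. □

The set $\Psi(K)$ may contain points of $\Gamma$ with $q>0$. A valid inequality for $S(\Delta)$ may therefore cut off such points, as happens for the relaxation studied in [21]. The cap that it cuts off is nevertheless flat.

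**Proposition 4** *Suppose that the affine hull of $\Delta$ meets $\Gamma$. Let $\phi$ be affine and nonnegative on $S(\Delta)$. For a given chart put $f(\xi)=\hat\phi(B\xi)$ and $h=-\min_Kf$, and suppose that $h>0$. Then there is $\pi\in\mathbb Z^e$, with $\pi^Tx$ not constant on $\Delta$, such that*

$$wd\big(\pi,\Psi(\{\xi\in K:f(\xi)+h\le th\})\big)\le64F_0t\qquad\text{for all }t\ge1.$$

*Proof* Let $D=\{\xi\in K:f(\xi)<0\}$, and let $u$ maximize $\rho$ on $U$. Define $z_i=u_i-\ell(u)$ if $c_i>0$, and $z_i=0$ otherwise. Then

$$\|z\|_\infty\le2\eta,\qquad \ell(z)=0,\qquad \rho(z)^2=\varepsilon/2.$$

Replacing $z$ by $-z$ if necessary, we may assume $f(z)\le0$.

Let $\xi'=\xi+\tau z$ with $\xi\in D$ and $3\le\tau\le6$. Then $\xi'\in U^*$ and $f(\xi')<0$. The functions $\ell$ and $\sum_ia_i\xi_i^2$ take the same values at $\xi$ and $\xi'$. The triangle inequality gives $\rho(\xi')\ge(\tau-1)\sqrt{\varepsilon/2}\ge\sqrt{2\varepsilon}$. Since $\ell\le2$,

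$$\sum_ia_i\xi_i'^2\le\ell^2+\ell\varepsilon\le\ell^2+\rho(\xi')^2=\sum_ic_i\xi_i'^2.$$

Hence $q\le0$ and $\phi<0$ at the point $\Psi(\xi')\in\Delta$. It follows that the convex set $\Psi(D+[3,6]z)$ does not meet $\Gamma$. Proposition 1 gives a vector $\pi$ in which it has width at most $F_0$.

Shrinking $D+[0,6]z$ by $1/2$ towards a point of $D+6z$ gives a subset of $D+[3,6]z$. By Lemma 1, $wd(\pi,\Psi(D))\le8F_0$. Shrinking $\{\xi\in K:f+h\le th\}$ by $1/(2t)$ towards a minimizer of $f$ gives a subset of $D$. A second application of Lemma 1 completes the proof. □

We next write $f+h$ as a combination of simple expressions. Introduce variables $w\in\mathbb R^{k+1}$. The *terms* $T_1,\dots,T_m$ of a chart, where $m=3k+4$, are the following polynomials in an indeterminate $s$:

- the *quadratic terms* $\ell(\xi)s^2-2\xi_is+w_i$, for $0\le i\le k$;
- the *constant terms* $\ell(\xi)+\varepsilon-\sum_ia_iw_i$, and $\xi_i-1+\eta$ and $1+\eta-\xi_i$ for $0\le i\le k$.

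Their coefficients are affine functions of $(\xi,w)$, given by a matrix with entries $O(1)$. For $\xi\in U$ let $w(\xi)_i=\xi_i^2/\ell(\xi)$. At $(\xi,w(\xi))$ the quadratic terms equal $\ell(\xi)(s-\xi_i/\ell(\xi))^2$, and the constant terms are all nonnegative exactly when $\xi\in K$.

**Proposition 5** *Let $\phi$ be affine with $\|\phi\|_\Delta=1$, and put $f(\xi)=\hat\phi(B\xi)$ and $h=-\min_Kf$. Then $|h|\le2$, and there are numbers $\mu_i\in[0,C_0]$ and $s_i\in[0,2]$ such that*

$$f(\xi)+h=\sum_{i=1}^m\mu_iT_i[s_i]\qquad\text{for all }(\xi,w).\tag{1}$$

*Here $C_0$ is a constant, and $s_i=0$ for the constant terms.*

*Proof* We have $|f|\le2$ on $U$, so $|h|\le2$. Consider the concave function $\sigma(\xi)=\ell+\varepsilon-\sum_ia_i\xi_i^2/\ell$. Let $\xi^\circ\in U$ equal $1+\eta$ on the support of $c$ and $1$ elsewhere. Then $\sigma(\xi^\circ)\ge\eta$.

Let $\xi^*$ minimize $f$ on $K$, and put $s_i^*=\xi_i^*/\ell(\xi^*)\in[0,2]$. The tangent affine function of $\sigma$ at $\xi^*$ is

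$$\sigma^*(\xi)=\Big(\ell+\varepsilon-\sum_ia_iw_i\Big)+\sum_ia_i\big(\ell s_i^{*2}-2\xi_is_i^*+w_i\big),$$

in which $w$ cancels. By the KKT conditions, there is $\mu\ge0$ such that $f+h-\mu\sigma^*$ has minimum zero on $U$. Evaluating at $\xi^\circ$ and using $\sigma^*\ge\sigma$ gives $\mu\le4/\eta$.

Thus $f+h-\mu\sigma^*$ has coefficients $O(1)$. Since its minimum on the cube $U$ is zero, it is a nonnegative combination of the slacks of $U$ with weights $O(1)$. □

## 4 Linear programs that evaluate circuits with bounded error

A circuit can be written gate by gate as a linear program that is correct on $0/1$ inputs [2]. On fractional inputs, however, the error can double at every layer. Bounds that avoid this loss are known in terms of formula size, or exponential in the depth [14,12]. We need one for arbitrary circuits.

Our construction keeps a short hash of all the wires computed so far, using locally consistent distributions as in [24]. The analysis of the hash uses a biased walk that recovers from failed steps, an idea familiar from noisy search [10].

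**Theorem 1** *Let a Boolean circuit of fan-in two compute $\Phi:\{0,1\}^n\to\{0,1\}^{n'}$. In time polynomial in the size of the circuit one can construct a formulation of a polytope in $[0,1]^{n+n'}$ that contains the graph of $\Phi$, and whose points $(\theta,\theta')$ all satisfy*

$$\|\theta'-\Phi(\bar\theta)\|_\infty\le4\|\theta-\bar\theta\|_1\qquad\text{for every }\bar\theta\in\{0,1\}^n.$$

*Proof* Let $u_1,\dots,u_G$ be the wires in topological order, with the inputs first. We may assume that $G\ge4$ is a power of two. Label the wires by the binary strings of length $\log_2G$. Choose $J=O(\log G)$ with

$$G(4/5)^J\le\delta:=1/(8G).$$

In this proof, a *form* is a linear form in $u_1,\dots,u_G$ over $\mathbb F_5$.

*The hash.* Fix $0\le k\le G$ and a seed $\sigma=(\sigma_1,\dots,\sigma_J)\in(\mathbb F_5^4)^J$. We define forms $z^j_\omega$ for $0\le j\le J$ and all binary strings $\omega$. Let $z^0_\omega=u_i$ if $\omega$ is the label of a wire $i\le k$, and $z_\omega^0=0$ otherwise. For $j\ge1$ let

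$$z^j_{\omega0}=\sum_{c\in\{0,1\}^2}\sigma_{j,c}\,z^{j-1}_{\omega c},\qquad z^j_{\omega1}=z^{j-1}_\omega.$$

The form of the empty string is always zero. Put $H_k(\sigma)=(z^1_0,\dots,z^J_0)$, where the subscript is the one-letter string $0$. Then $H_0=0$, and each entry of $H_{k+1}(\sigma)-H_k(\sigma)$ is a multiple of $u_{k+1}$.

A *route* from wire $i\le k$ is a sequence of strings $\omega_0,\dots,\omega_j$ with $j\le J$, starting at the label of $i$. Each step starts at a string of length at least two and is of one of two kinds:

- a *down step* replaces the last two letters by $0$;
- an *up step* appends $1$.

A route is *finished* if it ends at the string $0$. If $\omega_l=\omega c$ with $c\in\{0,1\}^2$, the four forms $z^l_{\omega c'}$, $c'\in\{0,1\}^2$, are the *siblings* at position $l$. Their span contains the form reached by either next step.

*The linear program.* A *view* is a space of forms spanned by the entries of some $H_k(\sigma)$, together with either three wires or all the siblings along one route. There are polynomially many views, each of dimension $O(\log G)$.

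For each view, the program has a probability distribution on the linear maps from that view to $\mathbb F_5$. Any two of these distributions must agree on the intersection of their views. A map has probability zero if it gives a wire in the view a value outside $\{0,1\}$, or if it violates a gate whose wires all lie in the view. The coordinates of $\theta$ and $\theta'$ are the probabilities that the input and output wires equal one.

This is a linear program of polynomial size. Each true computation gives a feasible solution consisting of point masses.

*The error of the hash.* Fix a feasible solution and an input $\bar\theta$. Call a form *wrong* if its value differs from its value in the true computation on $\bar\theta$. A tuple of forms is wrong if one of its entries is, and *right* otherwise. Every event determined by the forms of one view has a well-defined probability. Let $p_i=\Pr[u_i\text{ wrong}]$. We claim that, for $i\le k$ and a uniformly random seed,

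$$\mathbb E_\sigma\Pr[u_i\text{ wrong and }H_k(\sigma)\text{ right}]\le\delta p_i.\tag{2}$$

Say that a route from $i$ is *followed* if $u_i$ is wrong, and each step of the route is a down step exactly when the form that a down step would reach is wrong. On a followed route, every form $z^l_{\omega_l}$ is wrong. In particular, $H_k(\sigma)$ is wrong whenever a finished route is followed.

Consider an unfinished route with $j<J$ steps. Within its view, the event that it is followed splits into the corresponding events for its two extensions. Repeating this splitting shows that, for each seed, the probability in (2) is at most the sum of $\Pr[\text{followed}]$ over the unfinished routes with $J$ steps.

Now consider the event for a route with $j$ steps, together with the four siblings at its last position. These involve only $\sigma_1,\dots,\sigma_j$. By consistency of the views, their joint distribution does not depend on the rest of the seed. On this event, the vector of errors of the four siblings is nonzero. Hence exactly one fifth of the values of $\sigma_{j+1}$ lead to an up step.

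Averaged over seeds, a route with $j_+$ up steps and $j_-$ down steps is therefore followed with probability $p_i(1/5)^{j_+}(4/5)^{j_-}$. Its last string has length $\log_2G+j_+-j_-$, so $G2^{j_+-j_-}\ge1$. The sum over routes with $J$ steps is thus at most

$$p_i\,G\left(\tfrac15\cdot2+\tfrac45\cdot\tfrac12\right)^J\le\delta p_i.$$

This proves (2).

*The error of the circuit.* Let $D_k=\mathbb E_\sigma\Pr[H_k(\sigma)\text{ wrong}]$. By (2), $p_i\le D_k+\delta p_i$, and hence $p_i\le2D_k$ for $i\le k$.

For the input wires we use $D_{k+1}\le D_k+p_{k+1}$, which gives $D_n\le\|\theta-\bar\theta\|_1$. Suppose next that wire $k+1$ is a gate with inputs $i$ and $j$. If $H_k(\sigma)$, $u_i$ and $u_j$ are right, then so is $H_{k+1}(\sigma)$. By (2),

$$D_{k+1}\le D_k+\delta(p_i+p_j)\le(1+4\delta)D_k.$$

Since $(1+4\delta)^G\le2$, every wire satisfies $p_i\le2D_G\le4\|\theta-\bar\theta\|_1$. □

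We write $\theta'\approx\Phi(\theta)$ for these constraints. They are available for every polynomial-time function $\Phi$. To *require* a polynomial-time property of $\theta$ means to compute its indicator in this way and fix the output at one. This implies

$$\|\theta-\bar\theta\|_1\ge1/4\quad\text{for every }\bar\theta\text{ without the property.}\tag{3}$$

**Corollary 1** *Let $A(\bar\theta)$ be a rational matrix of constant dimensions, computable in polynomial time from $\bar\theta\in\{0,1\}^n$, with entries bounded in absolute value by an integer constant $C$. In polynomial time one can construct a formulation of a polytope of triples $(\theta,\alpha,\gamma)$ with two properties.*

1. *It contains $(\bar\theta,\alpha,A(\bar\theta)\alpha)$ for every $\bar\theta$ and every $\alpha$ with entries in $[0,C]$.*
2. *Its points satisfy $\|\gamma-A(\bar\theta)\alpha\|_\infty=O(\|\theta-\bar\theta\|_1)$ for every $\bar\theta$.*

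*Proof* It suffices to treat a $1\times1$ matrix. Write $A+C=E/E'$, where $E'\in[1,2)$ and $E\in[0,4C]$ have finite binary expansions. Compute their digits by Theorem 1. Impose $0\le\alpha\le C$, $0\le\zeta\le2C^2$, $\gamma=\zeta-C\alpha$ and $E'\zeta=E\alpha$.

In the last equation, replace each product of a digit $\chi$ and a variable $u\in[0,u_{\max}]$ by a new variable $z$ satisfying the McCormick inequalities

$$0\le z\le u_{\max}\chi,\qquad 0\le u-z\le u_{\max}(1-\chi).$$

For $\bar\chi\in\{0,1\}$, these give $|z-\bar\chi u|\le u_{\max}|\chi-\bar\chi|$. The place values of the digits sum to $O(1)$. Hence $|E'(\bar\theta)\zeta-E(\bar\theta)\alpha|=O(\|\theta-\bar\theta\|_1)$, and it remains to divide by $E'(\bar\theta)\ge1$. □

We write $\gamma\approx A(\theta)\alpha$ for these constraints. The error constant does not depend on the running time of $A$.

## 5 Folding a quadratic polynomial

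The construction in this section is a variant of the reflection method of [5,15]. It also records the slack that arises from a wrong reflection.

Fix integers $M\ge4$ and $N\ge2$, and let $M_l=(2^l-1)M$. To *fold* a number $s\in[0,M_{N+1}]$, go through $l=N,\dots,1$. If the current value exceeds $M_l$, reflect it in $M_l$ and set $b_l=1$. Otherwise set $b_l=0$. Denote the resulting number by $\tilde s$ and the bit string by $b(s)$.

After step $l$, the value lies in $[-M,M_l]$. Each reflection preserves the distance to $2M\mathbb Z$. Hence $|\tilde s|$ is the distance from $s$ to $2M\mathbb Z$. If $|\tilde s|\le M/2$, then at every step the current value is at distance at least $M/2$ from $M_l$.

For a polynomial $T$ and $b\in\{0,1\}^N$, let $T^b$ be obtained by substituting $2M_l-s$ for $s$, successively for those $l=N,\dots,1$ with $b_l=1$. Then

$$T^{b(s)}[\tilde s]=T[s].\tag{4}$$

Let $Y_N=T,\ Y_{N-1},\dots,\ Y_0=\tilde T$ be polynomials of degree at most two with a common coefficient of $s^2$. The *folding constraints* on their coefficients are

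$$Y_{l-1}[M_l]=Y_l[M_l],\qquad Y_l'[M_l]=u_l^--u_l^+,\qquad Y_{l-1}'[M_l]=u_l^-+u_l^+,\qquad u_l^\pm\ge0.$$

The *tracking constraints* are

$$u_l^+\ge Mb_l/2,\qquad u_l^-\ge M(1-b_l)/2,\qquad 0\le b_l\le1.$$

**Lemma 2** *Let $s_0\in[0,M_{N+1}]$.*

1. *If $T=\lambda(s-s_0)^2$ with $\lambda\ge1/2$, the folding constraints have a solution with $\tilde T=T^{b(s_0)}=\lambda(s-\tilde s_0)^2$. If $|\tilde s_0|\le M/2$, this solution also satisfies the tracking constraints with $b=b(s_0)$.*
2. *Every solution of the folding constraints satisfies $T[s_0]\ge\tilde T[\tilde s_0]$. If it also satisfies the tracking constraints and $|\tilde s_0|\le M/2$, then*
$$T[s_0]\ge\tilde T[\tilde s_0]+\tfrac12M^2\|b-b(s_0)\|_1.$$

*Proof* While folding $s_0$, let $M_l+t_l$ be the value just before step $l$.

For the first part, take $u_l^+=2\lambda\max(t_l,0)$ and $u_l^-=2\lambda\max(-t_l,0)$. When $|\tilde s_0|\le M/2$, the nonzero one of these is at least $M/2$.

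For the second part, expansion at $M_l$ gives

$$Y_l[M_l+t_l]-Y_{l-1}[M_l-|t_l|]=\begin{cases}2u_l^-|t_l|&\text{if }t_l>0,\\ 2u_l^+|t_l|&\text{otherwise.}\end{cases}$$

This is nonnegative. Under the additional hypotheses, it is at least $\frac12M^2|b_l-b_l(s_0)|$. Summing over $l$ gives the result. □

## 6 The formulation of $conv(S(P))$

We construct one linear program for all simplices of a given dimension, treating the code of the simplex as a vector of variables.

**Theorem 2** *Let $d$ be fixed, let $q$ satisfy (A), and let $L$ be at least the encoding length of $q$. For $0\le k\le d$ one can construct, in time polynomial in $L$, a number $1\le\Lambda\le L^{O(1)}$ and a formulation of a polytope $Q\subseteq[0,1]^L\times\Sigma_k$ such that the following hold for every $k$-simplex $\Delta$ with code $\bar\theta\in\{0,1\}^L$.*

*(a) If $\beta\in\Sigma_k$ and $\Delta(\beta)\in S(\Delta)$, then $(\bar\theta,\beta)\in Q$.*

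*(b) If $\phi$ is affine and nonnegative on $S(\Delta)$, then every $(\theta,\beta)\in Q$ satisfies*

$$\hat\phi(\beta)\ge-\Lambda\,\|\phi\|_\Delta\,\|\theta-\bar\theta\|_1.\tag{5}$$

The set $S(\Delta)$ is allowed to be empty. For fixed $\bar\theta$ and $\phi$, inequality (5) is linear in $(\theta,\beta)$ on $[0,1]^L\times\Sigma_k$, so it is preserved by taking convex hulls.

We prove the theorem by induction on $k$. By padding, we may assume that $L$ exceeds any given constant.

### 6.1 The case $k=0$

Here $\Delta$ is a point and $\beta=1$. We require that $\theta$ encode a point of $\Gamma$ with $q\le0$. Property (a) is clear. If $\bar\theta$ meets the requirement, the left side of (5) is nonnegative. Otherwise (5) follows from (3), with $\Lambda=4$.

### 6.2 Windows and their children

Now let $k\ge1$. For a polynomial $T$ of degree at most two, put

$$g(T)=T[0]-2|T'[0]|.$$

A lower bound on $g(T)$ is a pair of linear inequalities. If the coefficient of $s^2$ in $T$ is nonnegative, then $T[s]\ge g(T)$ for $|s|\le2$. For $T=\lambda(s-s_0)^2$ with $1/2\le\lambda\le2$, we have $g(T)=\lambda(s_0^2-4|s_0|)\ge-8$.

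Let $C_1=32m+1$. Choose an integer constant $C_2\ge C_1$ such that every such square with $g(T)<C_1$ satisfies $|s_0|,\,T[0],\,|T'[0]|\le C_2$. Put

$$C_3=4m(8+3C_2),\qquad C_4=2(C_3+32m),\qquad F_1=\lceil64F_0C_3\rceil+1,\qquad h_0=\frac{(4R)^{-k-2}}{C_4}.$$

Choose $N=O(L)$ with $N\ge2$ and $4^Nh_0>C_0$. The integer $M$, with $2C_2\le M\le2^L$, is fixed at the end of the proof.

**Definition 3 (Thin set)** A set $W\subseteq\Delta$ is thin if one of the following holds.

- (T1) There is $(\pi,\pi_0)\in\mathbb Z^{e+1}$, with $\pi^Tx$ not constant on $\Delta$, such that $|\pi^Tx-\pi_0|\le F_1$ on $W$.
- (T2) There is a nonzero $\psi\in\mathbb Z^{k+1}$ such that $|\psi^T\beta|\le1/(2R)$ for the barycentric vector $\beta$ of every point of $W$.

In either case, the vertices of $conv(S(\Delta))$ in $W$ lie on $O(1)$ proper affine subspaces of the affine hull of $\Delta$. We call these the *slices* of $W$. In case (T1) they are given by $\pi^Tx-\pi_0=j$ for the integers $|j|\le F_1$. In case (T2) there is one slice, $\psi^T\beta=0$, because the vertices have denominators at most $R$.

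**Definition 4 (Setting)** A setting assigns to each term $T_i$ a scale $\nu_i\in\{1,2,4,\dots,2^{N-1}\}$ and a shift $\tau_i\in\{0,\dots,2M-1\}$. A term is *heavy* if $\nu_i>1$. The heavy quadratic terms are called *folded*. All other terms must have $\tau_i=0$. The rescaled terms are

$$Z_i[s]=\nu_i^2\,T_i[(s-\tau_i)/\nu_i].$$

There are at most $(2MN)^m$ settings. Rescaling preserves the coefficient of $s^2$.

Fix a simplex, a chart and a setting. Let $b$ consist of a string $b^i\in\{0,1\}^N$ for each folded term. Define $\tilde Z_i(\xi,w)$ to be $Z_i^{b^i}$ for folded terms and $Z_i$ for the others. These polynomials depend affinely on $(\xi,w)$. Let

$$\Pi=\big\{(\xi,w):\ 0\le\tilde Z_i[0]\le C_2,\ \ |\tilde Z_i'[0]|\le C_2,\ \ i=1,\dots,m\big\}.$$

The constant terms are nonnegative on $\Pi$, so $\xi\in U$ there. The quadratic terms then bound $w$. Thus $\Pi$ is a polytope with $O(1)$ facets. We write $\Psi(\xi,w)=\Psi(\xi)$. The *window* is

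$$W=\{\Psi(\xi):\xi\in K,\ (\xi,w(\xi))\in\Pi\}.$$

We can decide in polynomial time whether $W$ is thin, and if so find its slices. Indeed, the bounds in (T1) and (T2) define convex sets of vectors $(\pi,\pi_0)$ and $\psi$, by first-order formulas of constant size. The conditions "not constant" and "nonzero" split into $O(1)$ cases, each given by one strict linear inequality. So Proposition 2 applies. We fix one deterministic algorithm for this task.

If $W$ is thin, intersect the polytope $\Psi(\Pi)$ with each slice. The *children* of the window are all the simplices spanned by vertices of one of these intersections. There are $O(1)$ children. They lie in $\Psi(\Pi)\subseteq\Delta$ and have dimension less than $k$. Together they contain every vertex of $conv(S(\Delta))$ that lies in $W$. A window that is not thin has no children.

For a child $\Delta'$ with vertices $p_l'$, let $\Pi'=\{p\in\Pi:\Psi(p)\in\Delta'\}$. This is a nonempty polytope with $O(1)$ vertices. For $p=(\xi,w)\in\Pi'$, the vector $B\xi$ is a unique nonnegative combination of the barycentric vectors of the $p'_l$. Denote the vector of coefficients by $\beta'(p)$. It is linear in $p$, it satisfies $|\beta'(p)|=|B\xi|\le2$, and

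$$\hat\phi(B\xi)=\sum_l\beta'_l(p)\,\phi(p_l')\qquad\text{for every affine }\phi.\tag{6}$$

Let $A'$ be the matrix with one column $(\tilde Z(p),\beta'(p))$ for each vertex $p$ of $\Pi'$, where polynomials are represented by their coefficients. We repeat columns so that their number is fixed. By the definition of $\Pi$, the entries of $A'$ are bounded by a constant that is independent of $M$.

All these objects are computable in time polynomial in $L$, uniformly for $M\le2^L$. In particular, the codes of the children have length at most some $L'=L^{O(1)}$, with $L'\ge L$, that is independent of $M$. For each $k'<k$, let $Q'_{k'}$ be the polytope given by the induction hypothesis for length $L'$. Let $\Lambda'$ be the largest of the corresponding numbers.

### 6.3 The constraints

Fix a position $\iota$ in the list of charts of Proposition 3, and fix a setting. All functions below are set to zero on inputs where they are undefined.

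The *common constraints* have variables $\theta\in[0,1]^L$, $\beta\in\Sigma_k$, $\xi\in U$ and $w\in[0,4]^{k+1}$, and the coefficients of polynomials $T_i$ and $\tilde Z_i$. They are as follows.

1. We require that $\theta$ encode a $k$-simplex whose affine hull meets $\Gamma$ and whose list has a chart in position $\iota$.
2. We impose $(\beta,T)\approx A(\theta)(\xi,w,1)$, where $A$ is the matrix that computes $B\xi$ and the terms of this chart.
3. With $Z_i$ the rescaling of the variable $T_i$, we impose the folding constraints between $Z_i$ and $\tilde Z_i$ for folded terms, and $\tilde Z_i=Z_i$ for the others.
4. Each $\tilde Z_i$ has a nonnegative coefficient of $s^2$ and satisfies $g(\tilde Z_i)\ge-8$.

We form $O(1)$ *branches*, each by adding one of the following groups of constraints.

- *Far branch*, one for each heavy term $i$. Impose $g(\tilde Z_i)\ge C_1$.
- *Wide branch.* Impose the tracking constraints for all folded terms, with variables $b$. Require that the window determined by $(\theta,b)$ is not thin.
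- *Child branch*, one for each position $j$ in the list of children and each $k'<k$. Impose the tracking constraints. Require that the window determined by $(\theta,b)$ has a $j$-th child, of dimension $k'$. With $\mathrm{code}(\theta,b)$ and $A'(\theta,b)$ referring to this child, impose
$$\theta'\approx\mathrm{code}(\theta,b),\qquad(\tilde Z,\beta')\approx A'(\theta,b)\,\alpha,\qquad\alpha\ge0,\quad|\alpha|=1,\qquad(\theta',\beta')\in Q'_{k'}.$$

Project each branch onto $(\theta,\beta)$, and define

$$Q_\iota=\bigcap_{\text{settings}}conv\Big(\bigcup\text{branches}\Big),\qquad Q=conv\Big(\bigcup_\iota Q_\iota\Big).$$

If $M=L^{O(1)}$, this formulation can be constructed in polynomial time.

### 6.4 Proof of property (a)

By convexity, it suffices to consider the barycentric vector $\beta$ of a vertex of $conv(S(\Delta))$. Choose $\iota$ and $\xi\in K$ with $\beta=B\xi$, and consider any setting.

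Take $\theta=\bar\theta$ and $w=w(\xi)$, and give the terms their true values. Each rescaled quadratic term is a square $\ell(\xi)(s-s_0)^2$ with $0\le s_0\le2^N+2M\le M_{N+1}$. Apply Lemma 2(1) to the folded terms, and let $b$ be the resulting bits. The common constraints are then satisfied.

If some heavy term has $g(\tilde Z_i)\ge C_1$, the point lies in a far branch.

Otherwise every term has $g(\tilde Z_i)<C_1$, since the terms that are not heavy have $g\le3$. By the choice of $C_2$, we have $(\xi,w)\in\Pi$, and the roots of the folded squares have absolute value at most $C_2\le M/2$. So the tracking constraints hold, and $\Delta(\beta)\in W$.

If $W$ is not thin, the point lies in the wide branch. If $W$ is thin, then $\Delta(\beta)$ lies in a child $\Delta'$, and $(\xi,w)\in\Pi'$. Let $\alpha$ express $(\xi,w)$ as a convex combination of the vertices of $\Pi'$. Since $|B\xi|=1$, the vector $\beta'(\xi,w)$ is the barycentric vector of a point of $S(\Delta')$. By induction, the constraints of the child branch hold.

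Hence $(\bar\theta,\beta)\in Q_\iota$. □

### 6.5 Proof of property (b)

Fix $\bar\theta$, $\phi$ and $\iota$. We may assume $\|\phi\|_\Delta=1$. It suffices to find one setting all of whose branches satisfy (5). Write $\delta_\theta=\|\theta-\bar\theta\|_1$.

If $\bar\theta$ fails the first common requirement, then (5) follows from (3) whenever $\Lambda\ge4$. So assume that the requirement holds. Let $f$, $h$, $\mu_i$ and $s_i$ be given by Proposition 5 for chart $\iota$, and put

$$h^*=\max(h,h_0)\le2.$$

*Choice of the setting.* If $\mu_i<4h^*$, let $\nu_i=1$. Otherwise, let $\nu_i$ be the power of two with $1\le\mu_i/(h^*\nu_i^2)<4$. The choice of $N$ ensures that this scale is available. The numbers $\kappa_i=\mu_i/(h^*\nu_i^2)$ lie in $[0,4)$, and $\kappa_i\ge1$ for heavy terms.

For each folded term, choose $\tau_i$ so that $\nu_is_i+\tau_i$ is within distance one of $2M\mathbb Z$. Fold these numbers. Denote the results by $\tilde s_i$, and the collection of their bits by $\bar b$. For the other terms, let $\tilde s_i=s_i$. Then $|\tilde s_i|\le2$ for all $i$. Define

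$$E(\tilde Z)=-h+h^*\sum_i\kappa_i\tilde Z_i[\tilde s_i].$$

Consider a feasible point of any branch. Let $\delta_b=\|b-\bar b\|_1$ if the branch has tracking constraints, and $\delta_b=0$ otherwise. By Corollary 1 and (1),

$$\hat\phi(\beta)\ge-h+\sum_i\mu_iT_i[s_i]-O(\delta_\theta)=-h+h^*\sum_i\kappa_iZ_i[\nu_is_i+\tau_i]-O(\delta_\theta).$$

Lemma 2(2) now gives

$$\hat\phi(\beta)\ge E(\tilde Z)+\tfrac12h^*M^2\delta_b-O(\delta_\theta).\tag{7}$$

We shall prove that in every branch

$$E(\tilde Z)\ge-C_5\Lambda'L'\,h^*(\delta_\theta+\delta_b),\tag{8}$$

where the constant $C_5$ is independent of $M$.

The fourth common constraint gives $E(\tilde Z)\ge-h-32mh^*$. This proves (8) if $h\le-32mh^*$. From now on we may therefore assume $|h|\le32mh^*$. In particular,

$$E(\tilde Z)\ge-64mh^*.\tag{9}$$

*The window determined by $(\bar\theta,\bar b)$ is thin.* Denote this window by $\bar W$ and its polytope by $\bar\Pi$. By (1) and (4),

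$$f(\xi)=E(\tilde Z(\xi,w))\qquad\text{for all }(\xi,w),\tag{10}$$

where $\tilde Z(\xi,w)$ is the affine map of Section 6.2 for $(\bar\theta,\bar b)$. On $\bar\Pi$ we have $|\tilde Z_i[\tilde s_i]|\le8+3C_2$, and hence $|f+h|\le C_3h^*$. Since $|B\xi|\ge1/2$, it follows that

$$|\phi|\le C_4h^*\quad\text{on }\Psi(\bar\Pi).\tag{11}$$

If $h^*=h$, Proposition 4 with $t=C_3$ shows that $\bar W$ satisfies (T1).

If $h^*=h_0$, we round $\phi$ by simultaneous Diophantine approximation, as in [13]. Dirichlet's theorem gives an integer $1\le t\le(4R)^{k+1}$ and an integer vector $\psi$ with $|t\phi(p_i)-\psi_i|\le1/(4R)$ for all $i$. The vector $\psi$ is nonzero because $\|\phi\|_\Delta=1$. By (11), the barycentric vector $\beta^0$ of every point of $\bar W$ satisfies

$$|\psi^T\beta^0|\le\frac1{4R}+(4R)^{k+1}C_4h_0=\frac1{2R}.$$

So $\bar W$ satisfies (T2).

We now prove (8) in three cases.

CASE A: A far branch. Here $E(\tilde Z)\ge-h+h^*(C_1-32m)=h^*-h\ge0$.

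CASE B: The wide branch, or a child branch whose requirement fails at $(\bar\theta,\bar b)$. Since $\bar W$ is thin, the requirement of the wide branch also fails at $(\bar\theta,\bar b)$. By (3), $\delta_\theta+\delta_b\ge1/4$. So (8) follows from (9).

CASE C: A child branch whose requirement holds at $(\bar\theta,\bar b)$. Let $\Delta'$ be the child, with code $\bar\theta'$, vertices $p_l'$ and polytope $\Pi'$. Let $p\in\Pi'$ be the convex combination of the vertices of $\Pi'$ with weights $\alpha$.

By Corollary 1, the variables $(\tilde Z,\beta')$ are within $O(\delta_\theta+\delta_b)$ of $(\tilde Z(p),\beta'(p))$. The linear part of $E$ has coefficients $O(h^*)$, and $\|\phi\|_{\Delta'}\le C_4h^*$ by (11). Therefore (10) and (6) give

$$E(\tilde Z)\ge\sum_l\beta_l'\,\phi(p_l')-O\big(h^*(\delta_\theta+\delta_b)\big).$$

The function $\phi$ is nonnegative on $S(\Delta')\subseteq S(\Delta)$. The induction hypothesis and Theorem 1 give

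$$\sum_l\beta_l'\,\phi(p_l')\ge-\Lambda'C_4h^*\|\theta'-\bar\theta'\|_1\ge-4C_4\Lambda'L'h^*(\delta_\theta+\delta_b).$$

This proves (8).

Finally, let $M$ be the least integer with $M\ge2C_2$ and $M^2\ge2C_5\Lambda'L'$. Then $M=L^{O(1)}$, so $M\le2^L$ once $L$ exceeds a constant. When we substitute (8) into (7), the coefficient of $\delta_b$ is nonnegative. Hence

$$\hat\phi(\beta)\ge-O(\Lambda'L')\,\delta_\theta.$$

This is (5) with $\Lambda=L^{O(1)}$, and the proof of Theorem 2 is complete. □

### 6.6 The main theorem

**Theorem 3** *Let $d$ be fixed. Given a rational polytope $P\subseteq\mathbb R^d$ and a rational polynomial $q$ of degree at most two that satisfies (A), one can construct a linear formulation of $conv(S(P))$ in time polynomial in the encoding length of $P$ and $q$.*

*Proof* Since $d$ is fixed, we can list in polynomial time all the simplices spanned by vertices of $P$. They cover $P$, so it suffices to treat one such simplex $\Delta$ and take the convex hull of the union.

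Fix $\theta$ at the code of $\Delta$ in the formulation of Theorem 2, and map $\beta$ to $\sum_i\beta_ip_i$. By (a), the image contains $S(\Delta)$. By (b), it satisfies every linear inequality that is valid for $S(\Delta)$. When $S(\Delta)$ is empty, this includes $-1\ge0$. Hence the image is $conv(S(\Delta))$. □

## 7 Bilinear covering sets and the cutting stock problem

In the trim-loss model with $n$ patterns, the demand for final $j$ is expressed by $\sum_{i=1}^nx_{ij}y_i\ge d_j$. Both factors are integer, and each pattern satisfies a knapsack constraint. Theorem 3 gives the following directly.

**Corollary 2** *Let $n$ be fixed, let $P\subseteq\mathbb R^{2n}$ be a rational polytope, and let $r$ be rational. Consider the points $(x,y)\in P$ with $x\in\mathbb Z^n$ and $\sum_ix_iy_i\ge r$, in which any prescribed subset of the $y_i$ is also integer. A formulation of their convex hull can be constructed in polynomial time.*

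Thus, for a fixed number of patterns, each demand row can be convexified exactly together with its bounds, the integrality of $y$, and further linear constraints such as a limit on the number of rolls. If the number of finals is also fixed, Theorem 3 applies to any nonnegative rational combination of the demand rows, together with all the knapsack constraints and bounds.

Without side constraints, $n$ need not be fixed.

**Corollary 3** *Let $r\ge2$ be an integer, and let*

$$S^I=\Big\{(x,y)\in\mathbb Z_+^n\times\mathbb Z_+^n:\ \sum_{i=1}^nx_iy_i\ge r\Big\}.$$

*A formulation of $conv(S^I)$ with $n(1+\log r)^{O(1)}$ inequalities can be constructed in time polynomial in $n$ and $\log r$.*

*Proof* Let $H_i$ be the convex hull of the integer points with $0\le x_i,y_i\le r$, $x_iy_i\ge r$ and all other coordinates zero. Theorem 3 with $d=2$ gives a formulation of $H_i$.

Both $conv(S^I)$ and $conv(\bigcup_iH_i)+\mathbb R_+^{2n}$ are polyhedra with recession cone $\mathbb R_+^{2n}$. By Proposition 7 in the Appendix, every linear objective with positive coefficients has the same minimum on the two. Hence they are equal. □

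## 8 Concluding Remarks

In fixed dimension, the integer points of a rational polytope that satisfy one rational quadratic inequality have a convex hull with an exact linear formulation of polynomial size, whatever the signature of the inequality. The same holds with continuous variables under (A). The degree of the polynomial is large and grows with $d$, so the construction is not intended for direct computation.

Two questions remain open. The first is whether, in fixed dimension and without (A), the mixed-integer hull has a second-order cone formulation of polynomial size. The second is how to obtain strong formulations that use all the demand rows of a trim-loss problem jointly, since our theorem treats one row, or one aggregation of rows, at a time.

## Appendix: Additional Proofs

**Proposition 6** *Given a rational quadratic form $E$ in a fixed number of variables, one can compute, with a constant number of arithmetic operations and comparisons, an invertible rational matrix $G$ such that $E(Gz)$ is diagonal and the entries of $G$ and $G^{-1}$ are $O(1)$.*

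*Proof* There is nothing to do if $E=0$. Otherwise, among the vectors $e_i$ and $e_i+e_j$ with $i\ne j$, choose $u$ with the largest value of $|E(u)|$. By polarization, every entry of the matrix of $E$ has absolute value at most $\frac32|E(u)|$.

Put $u$ into the basis in place of $e_i$. From each other basis vector $e_l$, subtract $\big(E(u,e_l)/E(u)\big)u$, where $E(\cdot,\cdot)$ is the associated bilinear form. The multipliers have absolute value at most three. So this change of basis and its inverse are bounded, and it splits off one square. Repeat the procedure on the remaining basis vectors. □

The next statement is the orthogonality property that underlies the convex hull results of [25]. We include a short proof for the pure-integer case.

**Proposition 7** *Every linear objective with positive coefficients attains its minimum over $S^I$ at a point with only one nonzero pair $(x_i,y_i)$.*

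*Proof* At an optimal point, every nonzero pair has a positive product. Suppose that pairs $1$ and $2$ are nonzero, with costs $\gamma_1\ge\gamma_2$ and products $\pi_1,\pi_2\ge1$. It suffices to replace them by a single pair of cost at most $\gamma_1+\gamma_2$ and product at least $\pi_1+\pi_2$.

Let $t=\lfloor\gamma_1/\gamma_2\rfloor+1\ge2$, so that $\gamma_1<t\gamma_2\le\gamma_1+\gamma_2$. If $\pi_1\le(t^2-1)\pi_2$, we use the pair $(tx_2,ty_2)$.

Otherwise $\pi_1\ge t^2$, and by symmetry we may assume $x_1\ge t$. Delete the second pair and increase $x_1$ by $\lfloor x_1/t\rfloor$. The increase costs at most $\gamma_1/t<\gamma_2$. Since $\lfloor x_1/t\rfloor\ge x_1/(2t-1)$, it raises the product of the first pair by at least $\pi_1/(2t-1)\ge\pi_1/(t^2-1)>\pi_2$. □
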